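# A Cube-Root Law for the Early Identification of Zero Variables in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many variables an indicator can misclassify at a given duality gap. The constraint matrix $A$, with $n$ columns, is arbitrary. The right-hand side is $Ap$ and the cost is $q$, where the components of $p$ and $q$ are independent, lie in $[1,2]$, and have densities at most $\phi$. We consider the variables as indicators, the primal-dual indicator and the Tapia–Zhang indicator, each with an explicit threshold. For $0<\mu\le1$, the largest number of errors over all strictly feasible points with gap at most $n\mu$ has expectation $O(\phi n\mu^{1/3}\log^{3/4}(2/\mu))$. No centrality is assumed, and in this generality the exponent $1/3$ is sharp. The Tapia indicator has no such guarantee. For a suitable fixed $\phi$ and large $n$, it can misclassify 99% of the variables on the central path at arbitrarily small $\mu$. A variant with random signs restores the guarantee at the cost of one extra backsolve.

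**Key words.** Interior-point methods, indicator function, optimal basis, smoothed analysis

**AMS subject classifications.** 90C05, 90C51, 68Q87

## 1. Introduction

Consider the linear program

$$
\text{minimize } c^Tx\quad\text{subject to } Ax=b,\quad x\ge0, \tag{1.1}
$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $0<m<n$. A pair $(x,y)\ge0$ is *feasible* if $Ax=b$ and $c-y\in\operatorname{range}A^T$. It is *strictly feasible* if it is also positive, and its gap is $x^Ty$. We write $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $e$ for the vector of ones.

An indicator uses an iterate to predict which variables vanish at the solution. El-Bakry, Tapia and Zhang [8] list reliability early in the iteration among the properties of an ideal indicator. They regard this global behavior as more important than local convergence, and they note that a measure of it is lacking. Their experiments favor the indicator of Tapia [13].

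We make early reliability precise through the following question. *Does a fixed reduction of the gap, independent of the size of the problem and of its matrix, suffice to classify 99% of the variables?* Almost every variable may be nearly degenerate, so some assumption is needed. We leave $A$ untouched and perturb only $b$ and $c$.

**The model.** *We have $b=Ap$ and $c=q$. The $2n$ components of $(p,q)$ are independent, take values in $[1,2]$, and have densities at most $\phi$.*

Necessarily $\phi\ge1$. Every problem with a strictly feasible pair gives rise to such a model. Choose a point on its central path, and scale the variables and the objective so that this point becomes $(e,e)$. The problem is then equivalent to the one with $p=q=e$. Now add independent noise, uniform on $[0,1/\phi]$, to each component. The quantity $x^Ty/n$ measures the gap relative to that of the chosen point.

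In this model the answer is yes for the variables, the primal-dual indicator and the Tapia–Zhang indicator, whichever algorithm produces the feasible iterates. It is no for the Tapia indicator.

Section 2 proves our main tool, an inequality for the minors of the optimal tableau. Section 3 states the main theorem and reviews earlier work, and Sections 4 and 5 prove the theorem. Section 6 treats the Tapia indicator, Section 7 shows that the exponent is sharp, and Section 8 concludes.

## 2. Structure of the Optimal Basis

For a basis $B$ with complement $N$, put $H=A_B^{-1}A_N$. We call the data $(p,q)$ *regular* if some basis satisfies

$$
x_B^*:=p_B+Hp_N>0,\qquad y_N^*:=q_N-H^Tq_B>0. \tag{2.1}
$$

With $x_N^*=0$ and $y_B^*=0$, the pair $(x^*,y^*)$ is then the unique solution. From now on $B$, $N$ and $H$ refer to this basis, and $\chi$ is the 0–1 vector with support $B$.

The data are almost surely regular. Indeed, $(p,q)$ is itself a feasible pair, so an optimal basis exists, and each component in (2.1) is a nonzero linear form in the data. The model is symmetric under the exchange of $(x,p,\ker A,B)$ with $(y,q,\operatorname{range}A^T,N)$.

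Any two feasible pairs satisfy $(x-x')^T(y-y')=0$. Taking $(x',y')=(p,q)$ gives

$$
\|x\|_1+\|y\|_1\le q^Tx+p^Ty=p^Tq+x^Ty\le4n+x^Ty. \tag{2.2}
$$

Taking $(x',y')=(x^*,y^*)$ gives $x^Ty^*+y^Tx^*=x^Ty$. For $0<\mu\le1$, let $\mathcal F(\mu)$ be the set of feasible pairs with $x^Ty\le n\mu$. On this set we therefore have

$$
\sum_{j\in N}(y_j^*+\mu)x_j+\sum_{i\in B}(x_i^*+\mu)y_i\le g:=6n\mu. \tag{2.3}
$$

The next fact is immediate from (2.1).

**Observation 2.1.** *Suppose the data are regular. Changing $p_i$ for $i\in B$, or $q_j$ for $j\in N$, changes $x_i^*$, or $y_j^*$, by the same amount. The basis and all other components of the solution stay the same, provided the changed components remain positive.*

Thus $p_B$ and $q_N$ translate the solution. The other half of the data controls the tableau.

**Theorem 2.2.** *Let $I,J$ be disjoint index sets of size $l$. Fix all data except $(p_J,q_I)$ arbitrarily, and let these $2l$ components be distributed as in the model. Let $R$ be the event that the data are regular with $I\subseteq B$ and $J\subseteq N$. Then for every measurable $F\ge0$,*

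$$
\mathbb E\left[\mathbf 1_R\,(\det H_{IJ})^2\,F(x_I^*,y_J^*)\right]\le\phi^{2l}\int_{\mathbf R_+^{2l}}F .
$$

*Proof.* For each basis $B\supseteq I$ disjoint from $J$, let $U_B$ be the set of $(p_J,q_I)$ for which (2.1) holds. On $U_B$ the map $(p_J,q_I)\mapsto(x_I^*,y_J^*)$ is affine, with absolute Jacobian $(\det H_{IJ})^2$. By change of variables, it suffices to show that different bases have disjoint images.

Suppose two choices of the data have solutions $(x,y)$ and $(x',y')$, with bases $B$ and $B'$, and have the same image. Write $\delta$ for differences. Since $\delta x-\delta p\in\ker A$ and $\delta y-\delta q\in\operatorname{range}A^T$,

$$
\sum_r(\delta x_r-\delta p_r)(\delta y_r-\delta q_r)=0.
$$

On $I$ we have $\delta x_r=\delta p_r=0$. On $J$ we have $\delta y_r=\delta q_r=0$. Elsewhere $\delta p_r=\delta q_r=0$. Hence every term equals $\delta x_r\delta y_r$, and

$$
0=\delta x^T\delta y=-x^Ty'-x'^Ty.
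$$

So $x^Ty'=0$, which forces $B\subseteq B'$ and therefore $B=B'$. □

## 3. Early Reliability: Definition and History

At a strictly feasible pair put

$$
D=(XY^{-1})^{1/2},\qquad P=DA^T(AD^2A^T)^{-1}AD.
$$

The diagonal of the projection $P$ is the Tapia–Zhang indicator [14], taken in the scaling of the primal-dual Newton system. Fix $0<\mu\le1$. We define the following suprema over all strictly feasible pairs in $\mathcal F(\mu)$.

1. $M_V$ is the largest number of indices at which the test $x_i\le\mu^{1/3}$ disagrees with $x_i^*=0$.
2. $M_{PD}$ is the same quantity for the primal-dual test $x_i/y_i\le1$.
3. $M_{TZ}$ is the supremum of $\sum_i|P_{ii}-\chi_i|$. The test $P_{ii}\le1/2$ makes at most $2M_{TZ}$ errors.

We also let $M_B$ be the largest value of $|B\setminus B'|$ over primal feasible bases $B'$ whose cost is within $n\mu$ of the optimum. Each of these quantities lets an adversary choose the point after seeing the data. All four are semialgebraic functions of the data, and hence measurable.

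Throughout, we write

$$
\eta=\mu^{1/3},\qquad\Lambda=\log(4/\mu^2),\qquad\rho=\phi\,n\,\eta\,\Lambda^{3/4}.
$$

Note that $\Lambda>1$, so $n\mu\le n\eta\le\rho$.

**Theorem 3.1.** *In the model, for every $A$ and every $0<\mu\le1$, the quantity $M=\max(M_V,M_{PD},M_{TZ},M_B)$ satisfies*

$$
\mathbb E\exp(M/20)\le\exp(24\rho).
$$

*In particular, $\mathbb EM\le480\rho$ and $\Pr(M\ge480\rho+20t)\le\exp(-t)$ for $t\ge0$.*

Earlier guarantees concern the moment when all variables are identified. Ye [15] and Mehrotra and Ye [9] proved finite identification under a centrality condition. Their type of argument needs $\mu$ of order $(\xi/n)^2$, where $\xi=\min_i(x_i^*+y_i^*)$. Anstreicher, Ji, Potra and Ye [2] analyzed termination for random problems, and Spielman and Teng [12] did so when $A$, $b$ and $c$ are all perturbed. Cartis and Yan [6] obtained earlier predictions by perturbing the bounds, with guarantees that depend on the conditioning of the problem.

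Bounded-density models go back to Beier and Vöcking [4]. Observation 2.1 is the mechanism behind isolation arguments such as those of [4, 10, 12]. Bach, Black, Huiberts and Kafer [3] analyze the simplex method with perturbed bounds and an unperturbed matrix.

In our model, isolation shows that $\xi$ is typically at least of order $1/n$ for fixed $\phi$. The classical argument therefore guarantees identification at centered points once $\mu$ is of order $n^{-4}$. Theorem 3.1 and Markov's inequality improve this to $n^{-3}$, up to logarithms, without centrality. More importantly, the theorem controls the fraction of errors at values of $\mu$ that do not depend on $n$.

The quantity $M_B$ is the linear programming analogue of one studied by Aldous and Percus [1]. From simulations and a mean-field analysis, they predicted that changing a fraction $\delta$ of an optimal random matching or tour has relative cost of order $\delta^3$. Our results show that $3$ is the worst exponent over all matrices in the present model. They do not cover those combinatorial problems, whose right-hand sides are fixed.

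## 4. The Variables and the Primal-Dual Indicator

The main step is to show that no nearly optimal point can bring many basic variables close to zero. Put

$$
B_1=\{i\in B:x_i^*-p_i\le0\},\qquad B_2=\{i\in B:0<x_i^*-p_i\le1/\mu\},
$$

$$
K_r=\max_{(x,y)\in\mathcal F(\mu)}|\{i\in B_r:x_i\le\eta\}|,\qquad r=1,2.
$$

**Proposition 4.1.** *In the model, $\mathbb E\,2^{K_r}\le\exp(26\rho)$ for $r=1,2$.*

*Proof.* Fix $r$.

*Step 1: reduction to finitely many events.* Consider triples $(I,L,J)$ of index sets with $L\subseteq I$, $J\cap I=\emptyset$, $|I|=k$ and $|L|=|J|=l$. Let $\mathcal E(I,L,J)$ be the event that the data are regular, $I\subseteq B_r$, $J\subseteq N$, and $x_I^*$ belongs to

$$
\Omega=\Big\{w+H_{IJ}t:\ w\in[0,\eta]^I,\ w_L\in\{0,\eta\}^L,\ t\ge0,\ \sum_{j\in J}(y_j^*+\mu)t_j\le g\Big\}.
$$

This set is a union of $2^l$ affine images of the product of a cube and a simplex, so

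$$
\operatorname{vol}\Omega\le2^l\eta^{k-l}\,\frac{g^l}{l!}\,|\det H_{LJ}|\prod_{j\in J}\frac1{y_j^*+\mu}. \tag{4.1}
$$

Suppose that $I\subseteq B_r$ and that $x_I\le\eta e$ for some pair in $\mathcal F(\mu)$. Consider the auxiliary program

$$
\min\Big\{\sum_{j\in N}(y_j^*+\mu)t_j:\ w+H_{IN}t=x_I^*,\ 0\le w\le\eta e,\ t\ge0\Big\}.
$$

The point $(w,t)=(x_I,x_N)$ is feasible, and its value is at most $g$ by (2.3). Take an optimal basic solution. Let $J$ index the basic components of $t$, and let $L$ index the nonbasic components of $w$. There are $k$ basic variables, so $|J|=|L|$, and $\mathcal E(I,L,J)$ occurs.

This applies to every subset of a set attaining $K_r$. Hence

$$
\mathbb E\,2^{K_r}\le\sum_{I,L,J}\Pr\mathcal E(I,L,J), \tag{4.2}
$$

where the empty triple contributes $1$.

*Step 2: integration over $p_I$ and $q_J$.* Fix a triple. Let $(\hat p,\hat q)$ be the data with every component of $p_I$ and $q_J$ raised to $2$, and mark the associated quantities with hats. They are independent of $(p_I,q_J)$. Let $\hat R$ be the event that these data are regular with $I\subseteq\hat B_r$ and $J\subseteq\hat N$, and write $(\hat x,\hat y)$ for their solution.

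By Observation 2.1, the event $\mathcal E(I,L,J)$ implies $\hat R$, together with

$$
H=\hat H,\qquad x_I^*=\hat x_I-2e+p_I,\qquad y_J^*=\hat y_J-2e+q_J>0.
$$

We integrate first over $p_I$, using (4.1). We then integrate over $q_J$, using

$$
\int_{\max(t-1,0)}^{t}\frac{ds}{s+\mu}\le\frac{3\Lambda}{1+t}\qquad(t>0).
$$

This holds because the integral is at most $\log(1+1/\mu)$ for $t\le2$, and at most $1/(t-1)$ for $t>2$. The result is

$$
\Pr\mathcal E(I,L,J)\le(\phi\eta)^k\,\frac{(6g\phi\Lambda/\eta)^l}{l!}\;\mathbb E\Big[\mathbf 1_{\hat R}\,|\det\hat H_{LJ}|\prod_{j\in J}\frac1{1+\hat y_j}\Big]. \tag{4.3}
$$

*Step 3: the minor.* By the Cauchy–Schwarz inequality, the square of the last expectation is at most

$$
\mathbb E\Big[\mathbf 1_{\hat R}(\det\hat H_{LJ})^2\prod_{i\in L}\frac1{1+\hat x_i}\prod_{j\in J}\frac1{(1+\hat y_j)^2}\Big]\cdot\mathbb E\Big[\mathbf 1_{\hat R}\prod_{i\in L}(1+\hat x_i)\Big].
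$$

The components $(p_J,q_L)$ have not been altered, and $\hat x_i\le2+1/\mu$ for $i\in I$ on $\hat R$. Since $\log(3+1/\mu)\le\Lambda$, Theorem 2.2 bounds the first factor by $(\phi^2\Lambda)^l$.

For the second factor, let $x^J$ be the primal solution for the data $(p,\hat q)$ if these are regular, and let $x^J=0$ otherwise. This vector does not depend on $I$, and $\|x^J\|_1\le4n$ by (2.2).

On $\hat R$ we have $1+\hat x_i\le3+x_i^J$ for all $i\in I$. For $r=1$ this follows from $\hat x_i\le2$. For $r=2$ we have $\hat x_I>2e$, so lowering $\hat p_I$ back to $p_I$ preserves the basis and gives $x_i^J\ge\hat x_i-1$.

The second factor is therefore at most $\pi(I,J):=\mathbb E\prod_{i\in I}(3+x_i^J)$. Since $\pi(I,J)\ge1$, its square root is also at most $\pi(I,J)$. Moreover, for each fixed $J$,

$$
\sum_{|I|=k}\pi(I,J)\le\frac{(7n)^k}{k!}.
$$

*Step 4: summation.* Given $k$ and $l$, there are at most $n^l/l!$ choices of $J$, and at most $2^k$ choices of $L$ for each $I$. Also

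$$
n\cdot(6g\phi\Lambda/\eta)\cdot\phi\Lambda^{1/2}=36\rho^2.
$$

Thus (4.2) and (4.3) give

$$
\mathbb E\,2^{K_r}\le\sum_{k\ge0}\frac{(14n\phi\eta)^k}{k!}\sum_{l\ge0}\frac{(6\rho)^{2l}}{(l!)^2}\le\exp(14\rho+12\rho).\qquad\square
$$

Let $K_3$ and $K_4$ be the dual counterparts of $K_1$ and $K_2$. They satisfy the same bound by symmetry. Put $K=K_1+K_2+K_3+K_4$. For a pair in $\mathcal F(\mu)$ define the exceptional set

$$
S=\{i:x_i^*+y_i^*>1/\mu\}\cup\{i\in B:x_i\le\eta\}\cup\{j\in N:y_j\le\eta\}.
$$

By (2.2), the first of these three sets has at most $4n\mu$ elements. It contains $B\setminus(B_1\cup B_2)$ and the dual counterpart of that set. Hence

$$
|S|\le K+4\rho. \tag{4.4}
$$

**Corollary 4.2.** *For regular data, $\max(M_V,M_{PD},M_B)\le K+5\rho$.*

*Proof.* At most $n\eta$ indices have $x_iy_i>\eta^2$. Every other index outside $S$ satisfies $x_i>\eta>y_i$ if $i\in B$, and $y_i>\eta>x_i$ if $i\in N$. Both tests classify such an index correctly.

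If $x'$ is the vertex of a basis $B'$ counted in $M_B$, then $(x',y^*)\in\mathcal F(\mu)$. The exceptional set of this pair contains $B\setminus B'$. □

## 5. The Tapia–Zhang Indicator

The two tests just considered use the scaling of the model. The Tapia–Zhang indicator is independent of the scaling.

**Proposition 5.1.** *In the model there is a random variable $W\ge1$ such that $\mathbb EW\le\exp(10\rho)$ and $M_{TZ}\le2(K+4\rho+\log W)$ almost surely.*

*Proof.* Take a strictly feasible pair in $\mathcal F(\mu)$ and put $G=D_B^{-1}HD_N$. Then $P$ projects onto the row space of $[\,\mathrm{Id}\ \ G\,]$. Since $\operatorname{tr}P=|B|$,

$$
\sum_i|P_{ii}-\chi_i|=2\sum_{j\in N}P_{jj}=2\sum_s\frac{s^2}{1+s^2}, \tag{5.1}
$$

where $s$ runs over the singular values of $G$.

By interlacing, deleting one row or column of $G$ lowers the last sum by at most $1$. Let $G_0$ be obtained by deleting the rows and columns indexed by $S$. Since $t/(1+t)\le\log(1+t)$, the quantity (5.1) is at most

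$$
2|S|+2\log\det(\mathrm{Id}+G_0^TG_0).
$$

The determinant is the sum of the squares of all minors of $G_0$, including the empty minor.

Put $f(t)=\mathbf 1_{\{t\le1/\mu\}}/(t+\mu)$. Let $I\subseteq B\setminus S$ and $J\subseteq N\setminus S$ have size $l$. By (2.3),

$$
\prod_{i\in I}\frac{y_i}{x_i}\le\frac{(g/\eta)^l}{l!}\prod_{i\in I}f(x_i^*),\qquad\prod_{j\in J}\frac{x_j}{y_j}\le\frac{(g/\eta)^l}{l!}\prod_{j\in J}f(y_j^*).
$$

The determinant is therefore at most

$$
W:=\sum_{l\ge0}\frac{(g/\eta)^{2l}}{(l!)^2}\sum_{\substack{I\subseteq B,\ J\subseteq N\\|I|=|J|=l}}(\det H_{IJ})^2\prod_{i\in I}f(x_i^*)\prod_{j\in J}f(y_j^*),
$$

which does not depend on the pair. Together with (4.4), this proves the bound on $M_{TZ}$.

We have $\int_0^\infty f=\log(1+\mu^{-2})\le\Lambda$. Put $a^2=ng\phi\Lambda/\eta\le6\rho^2$. There are at most $(n^l/l!)^2$ pairs $(I,J)$ of size $l$, so Theorem 2.2 gives

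$$
\mathbb EW\le\sum_{l\ge0}\frac{a^{4l}}{(l!)^4}\le\exp(4a)\le\exp(10\rho).\qquad\square
$$

*Proof of Theorem 3.1.* Corollary 4.2 and Proposition 5.1 give $M\le2K+2\log W+8\rho$. Since $\exp(1/2)<2$ and $W\ge1$, Hölder's inequality yields

$$
\mathbb E\exp(M/20)\le\exp(2\rho/5)\Big(\mathbb EW\prod_{r=1}^4\mathbb E\,2^{K_r}\Big)^{1/5}\le\exp(24\rho).
$$

The remaining claims follow from the inequalities of Jensen and Markov. □

## 6. The Tapia Indicator

The Tapia indicator is $T=e+X^{-1}\Delta x$, where

$$
A\Delta x=0,\qquad\Delta y\in\operatorname{range}A^T,\qquad Y\Delta x+X\Delta y=-XYe. \tag{6.1}
$$

A value near $0$ predicts a zero variable, and a value near $1$ predicts a positive one.

Let $(x(\mu),y(\mu))$ be the central path, on which $XYe=\mu e$. There $X^{-1}\Delta x$ and $Y^{-1}\Delta y$ are the orthogonal components of $-e$ in $\ker P$ and $\operatorname{range}P$. Comparing (6.1) with the derivative of $XYe=\mu e$ gives

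$$
T(\mu)=Pe,\qquad\frac{d\log x_i}{d\log\mu}=1-T_i,\qquad\frac{d\log y_i}{d\log\mu}=T_i. \tag{6.2}
$$

In particular, the primal and dual Tapia indicators of [8] coincide on the path.

**Theorem 6.1.** *For every $\epsilon\in(0,1)$ there is $\phi=O(\epsilon^{-2})$ with the following property. Let $0<\mu_0\le1/4$ and $n\ge\phi/\mu_0^2$, and let the components of $(p,q)$ be independent and uniform on $[1,1+1/\phi]$. There is an $(n-1)\times n$ matrix $A$ such that, with probability at least $1-\epsilon$, at least $(1-\epsilon)n$ indices satisfy*

$$
x_i^*>0\qquad\text{and}\qquad|T_i(\mu)|\le\epsilon\ \text{ for all }\mu\in[\epsilon\mu_0,\mu_0].
$$

*Proof.* Put $\sigma=1/\phi=c_0\epsilon^2$, where $c_0$ is a small absolute constant. Choose an index set $U$ of size $u=\lceil\sigma n\rceil\le2\sigma n$. Let $v_i=-1$ for $i\notin U$ and $v_i=a$ for $i\in U$, where $au=n-u-2n\mu_0>0$. Choose $A$ with kernel spanned by $v$.

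The primal feasible points have the form $x=p+\theta v$. Their cost is $q^Tp-\kappa\theta$, where $\kappa=-q^Tv$. The mean of $\kappa$ is $2n\mu_0(1+\sigma/2)$, and its variance is at most $\sigma^2(n+a^2u)\le2\sigma n$. By Chebyshev's inequality,

$$
1.5\,n\mu_0\le\kappa\le3n\mu_0
$$

except with probability at most $8\sigma^2\le\epsilon$. Assume that these bounds hold and that the data are regular. Exactly one variable then vanishes at the solution.

Put $r=X^{-1}v$. The central point is determined by $-e^Tr=\kappa/\mu$, and $-e^Tr$ increases with $\theta$. For $\theta\in[1/4,1-\epsilon/4]$ we have $0<r_i\le4$ on $U$. For the same $\theta$, with absolute implied constants,

$$
r_i=-\frac{1+O(\sigma/\epsilon)}{1-\theta}\ \ (i\notin U),\qquad-e^Tr=\frac{n(1+O(\sigma/\epsilon))}{1-\theta},\qquad r^Tr=\frac{n(1+O(\sigma/\epsilon))}{(1-\theta)^2}.
$$

For $\mu\in[\epsilon\mu_0,\mu_0]$ we have $\kappa/\mu\in[1.5n,3n/\epsilon]$. If $c_0$ is small, the central value of $\theta$ therefore lies in $[1/4,1-\epsilon/4]$. By (6.2),

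$$
T_i=1-r_i\frac{e^Tr}{r^Tr}=O(\sigma/\epsilon)\qquad(i\notin U).
$$

For small $c_0$ this is at most $\epsilon$ in absolute value, and $u+1\le\epsilon n$. □

The fraction of errors of the Tapia indicator is thus not bounded by any function of $\phi$ and $\mu$ that tends to zero with $\mu$. Its errors are nevertheless bounded in total along the central path.

**Proposition 6.2.** *For every $A$ and all regular data,*

$$
\int_0^1\|T(\mu)-\chi\|_2^2\,\frac{d\mu}\mu=\sum_{i\in B}\log\frac{x_i(1)}{x_i^*}+\sum_{j\in N}\log\frac{y_j(1)}{y_j^*}.
$$

*In the model, the expectation of this quantity is at most $n(1+\log(10\phi))$.*

*Proof.* Since $T=Pe$, we have $T^TT=e^TT$. This is the known fact that the primal-dual central path has constant speed in the barrier metric [11]. It gives

$$
\|T-\chi\|_2^2=\sum_{i\in B}(1-T_i)+\sum_{j\in N}T_j,
$$

and integrating (6.2) proves the identity.

By (2.2) and concavity, the logarithms of the $n$ numerators sum to at most $n\log5$. Now fix all data except $p_i$. By Observation 2.1, $x_i^*-p_i$ is constant on the event $i\in B$. Together with the dual statement, this gives $\Pr(x_i^*+y_i^*\le t)\le2\phi t$. Hence $\mathbb E[-\log(x_i^*+y_i^*)]\le1+\log(2\phi)$. □

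### 6.1. A Tapia Indicator with Random Signs

The failure in Theorem 6.1 occurs because many small entries in each row of $P$ have the same sign. Random signs prevent this, as in the diagonal estimator of Bekas, Kokiopoulou and Saad [5].

At a strictly feasible pair, draw a fresh uniform $\zeta\in\{-1,1\}^n$. Solve (6.1) with the last right-hand side replaced by $-(XY)^{1/2}\zeta$, and put

$$
\tilde T_i=1+\zeta_i\,\Delta x_i\sqrt{y_i/x_i}.
$$

This takes one backsolve with the factorization already computed for the Newton step.

**Proposition 6.3.** *The indicator $\tilde T$ is scale independent. In the model, at any strictly feasible pair in $\mathcal F(\mu)$ chosen before $\zeta$ is drawn, the test $\tilde T_i\le1/2$ makes at most $1920\rho$ errors in expectation.*

*Proof.* The system reads $D^{-1}\Delta x+D\Delta y=-\zeta$, so $\tilde T_i=\zeta_i(P\zeta)_i$. The matrix $P$ is unchanged by positive diagonal scaling of the variables.

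With respect to $\zeta$, the quantity $\tilde T_i$ has mean $P_{ii}$ and variance $\sum_{j\ne i}P_{ij}^2=P_{ii}-P_{ii}^2$. Therefore

$$
\mathbb E_\zeta(\tilde T_i-\chi_i)^2=|P_{ii}-\chi_i|.
$$

Each error contributes at least $1/4$ to $\|\tilde T-\chi\|_2^2$, and Theorem 3.1 completes the proof. □

## 7. Sharpness of the Rate

The extremal matrices are built from Gaussian blocks. We need a standard decomposition of the matrix $t$ distribution [7], whose short proof we include. Norms in this section are Euclidean.

**Lemma 7.1.** *Let $2\le k\le d$, and let the $k\times k$ matrix*

$$
H=\begin{pmatrix}h&v^T\\u&Q\end{pmatrix},\qquad h\in\mathbf R,
$$

*have density proportional to $\det(\mathrm{Id}+HH^T)^{-d}$. Put $\omega=1+h^2$ and define $Z$ by*

$$
Q=huv^T/\omega+(\mathrm{Id}+uu^T/\omega)^{1/2}\,Z\,(\mathrm{Id}+vv^T/\omega)^{1/2}.
$$

*Then $Z$ is independent of $(h,u,v)$ and has density proportional to $\det(\mathrm{Id}+ZZ^T)^{-d}$. The density of $(h,u,v)$ is proportional to*

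$$
\omega^{-d}\big[(1+\|u\|^2/\omega)(1+\|v\|^2/\omega)\big]^{(k-1)/2-d},
$$

*and that of $h$ is proportional to $\omega^{k-1-d}$.*

*Proof.* Write $\Pi=(1+\|u\|^2/\omega)(1+\|v\|^2/\omega)$. In the matrix $\left(\begin{smallmatrix}\mathrm{Id}&H\\-H^T&\mathrm{Id}\end{smallmatrix}\right)$, take the Schur complement of the principal submatrix $\left(\begin{smallmatrix}1&h\\-h&1\end{smallmatrix}\right)$. This gives

$$
\det(\mathrm{Id}+HH^T)=\omega\,\Pi\,\det(\mathrm{Id}+ZZ^T).
$$

Also $dQ=\Pi^{(k-1)/2}dZ$, and the joint density follows. Integrating out $u$ and $v$ contributes a constant times $\omega^{k-1}$. □

**Lemma 7.2.** *Let $d$ be a positive multiple of $8$, fix $p,q\in[1,2]^{2d}$, and let $A$ be a $d\times2d$ standard Gaussian matrix. With probability at least an absolute constant $c_1>0$, some feasible basis other than the optimal one has cost within $d^{-2}$ of the optimum.*

*Proof.* The data are almost surely regular, so it suffices to prove the claim conditionally on a given $B$ being optimal.

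Before this conditioning, $H=A_B^{-1}A_N$ has density proportional to

$$
\int|\det C|^d\exp\!\big(-\tfrac12\operatorname{tr}C(\mathrm{Id}+HH^T)C^T\big)\,dC\ \propto\ \det(\mathrm{Id}+HH^T)^{-d}.
$$

This density is invariant under orthogonal transformations on either side. Apply Lemma 7.1 in orthonormal bases whose first vectors are $\alpha=q_B/\|q_B\|$ and $\beta=p_N/\|p_N\|$. Regard $u$ and $v$ as vectors in $\alpha^\perp$ and $\beta^\perp$. Then (2.1) becomes

$$
x_B^*=p_B+\|p_N\|(h\alpha+u)>0,\qquad y_N^*=q_N-\|q_B\|(h\beta+v)>0. \tag{7.1}
$$

Condition on $h$ and on (7.1). The quantities $x_B^*$, $y_N^*$ and $Z$ remain independent. The vector $x_B^*$ has density proportional to

$$
\big(\|p_N\|^2+\|z-p_B\|^2\big)^{-(d+1)/2}
$$

on a simplex $\{z>0:q_B^Tz=t\}$, where $t\le8d$ by (2.2).

Split $B$ into $d/2$ pairs $\{i,i'\}$ and condition on every sum $q_iz_i+q_{i'}z_{i'}$. At least $d/4$ of these sums are at most $32$. For such a pair, given all other coordinates, $z_i$ ranges over an interval $(0,a)$ with $a\le32$. On this interval the density varies by at most an absolute factor, because $\|z-p_B\|^2$ varies by at most $2048$ and $\|p_N\|^2\ge d$. Hence $z_i\le1/d$ has conditional probability at least $c_2/d$, for an absolute $c_2>0$.

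Conditioning on these pairs one at a time, we find that some $i\in B$ has $x_i^*\le1/d$ with probability at least $1-\exp(-c_2/4)$. Independently, and by the same argument, some $j\in N$ has $y_j^*\le1/d$ with at least this probability.

Now condition on $(h,u,v)$ and fix such $i$ and $j$. From (7.1),

$$
|h|=\frac{|q_B^T(x_B^*-p_B)|}{\|q_B\|\,\|p_N\|}\le8,\qquad|u_i|\le10,\qquad|v_j|\le10.
$$

Lemma 7.1 gives

$$
H_{ij}=h\alpha_i\beta_j+u_i\beta_j+\alpha_iv_j+hu_iv_j/\omega+w^TZw',
$$

where the fixed vectors $w,w'$ satisfy $\|w\|^2\ge1-\alpha_i^2\ge1/2$ and $\|w'\|^2\ge1-\beta_j^2\ge1/2$. The first four terms are bounded by an absolute constant. By orthogonal invariance and Lemma 7.1 with $k=d-1$, the variable $w^TZw'/(\|w\|\|w'\|)$ has density proportional to $(1+s^2)^{-2}$. So $H_{ij}\ge1$ with probability bounded below by an absolute constant.

In that case, pivot $j$ into the basis. The ratio test gives a step of at most $x_i^*/H_{ij}\le1/d$, and the cost rises by at most $y_j^*/d\le d^{-2}$. □

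**Theorem 7.3.** *There is an absolute constant $c_3>0$ with the following property. Let $0<\mu\le1$ and $n\ge32\mu^{-1/3}$. For every distribution of $(p,q)$ allowed by the model, there is a matrix $A$ with $n$ columns for which each of $M_V$, $M_{PD}$, $M_{TZ}$ and $M_B$ has expectation at least $c_3n\mu^{1/3}$.*

*Proof.* Put $d=8\lceil\mu^{-1/3}\rceil\le16\mu^{-1/3}$. Let $A$ be block diagonal, with $\lfloor n/(2d)\rfloor\ge n/(4d)$ Gaussian blocks of size $d\times2d$, and with $1\times1$ blocks equal to $1$ in the remaining columns.

Exchange the basis in every block where the event of Lemma 7.2 occurs. The resulting feasible basis $B'$ has excess cost at most $n/(2d^3)<n\mu$, and

$$
\mathbb E|B\setminus B'|\ge c_1n/(4d).
$$

By Fubini's theorem, this inequality holds for some fixed $A$ of full rank. This proves the claim for $M_B$.

The vertex $x'$ of $B'$ is almost surely nondegenerate. Put $y=(1-s)y^*+sq$, with $s>0$ so small that $x'^Ty<n\mu$. Put $x=(1-t)x'+tp$ and let $t\downarrow0$. These pairs are strictly feasible, and they eventually lie in $\mathcal F(\mu)$.

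For $i\notin B'$, both $x_i$ and $x_i/y_i$ tend to zero. So does $P_{ii}$, because the matrix $G$ of Section 5, formed with $B'$ in place of $B$, tends to zero. Hence each of $M_V$, $M_{PD}$ and $M_{TZ}$ is at least $|B\setminus B'|$. □

## 8. Concluding Remarks

For fixed $\phi$, the worst expected fraction of errors over all matrices is $\mu^{1/3}$, up to a logarithmic factor, for three classical indicators. The Tapia indicator has a dimension-free bound on its error accumulated along the central path, but none at a prescribed gap. Random signs supply such a bound.

This does not conflict with the experiments in [8]. Those concern mainly the last iterations on unperturbed problems, where scaling and degeneracy matter. The Tapia indicator keeps its 0–1 limits under degeneracy, whereas the diagonal of $P$ need not.

We have not optimized the constants, which are too large for numerical use. The lower bound of Theorem 7.3 uses points far from the central path, so a better exponent on the path remains possible. We also leave open whether the logarithmic factor can be removed, and the best dependence on $\phi$.
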